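# Optimal Universality of Many-body Projected Ensembles for Quantum Data Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Many-body Projected Ensemble (MPE) can approximate every distribution of pure $n$-qubit states to 1-Wasserstein error $\varepsilon$, as shown by Tran, Chinzei, Endo, and Oshima. We determine the cost of this universality. Let $D=2^n$ and $m=2D-2$. The optimal number of gates is $\varepsilon^{-m}/\log(1/\varepsilon)$, up to factors polynomial in $D$ and independent of $\varepsilon$. A single circuit layout attains this bound and uses the optimal number of ancillas up to an additive $O(n)$. We also prove that the Incremental MPE is universal with one ancilla and no feed-forward. For fixed register sizes, its optimal number of cycles is $\Theta(\varepsilon^{-m})$, which exceeds the counting bound. One hidden qubit lowers this number by a factor of order $\log(1/\varepsilon)$, and no fixed number of hidden qubits does better. The optimal gate count for distributions of mixed states follows by the same method.

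## I. Introduction

Generative quantum machine learning seeks devices that output random quantum states with a prescribed law. Measurement is a natural source of this randomness. Projected ensembles obtain it by measuring part of one wave function [1, 2], while quantum denoising diffusion models repeatedly measure and reset a small register [3]. For each architecture, one would like to know which laws are reachable and at what cost.

Tran, Chinzei, Endo, and Oshima [4] proved that MPEs approximate every pure-state distribution. For a target of full support, their construction uses a net of at least $\varepsilon^{-m}$ states, where $m=2^{n+1}-2$. It also uses a hidden register larger than the measured one, a diagonal circuit with at least $\varepsilon^{-2m}$ phases, and one controlled unitary for each net point. They give no lower bound on the number of gates. Their practical model, the Incremental MPE, is studied numerically, and their theorem does not cover it when the ancilla register has fixed size.

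Other work addresses related questions. The same authors later proved universality over mixed states for circuits whose angles are supplied by a classical neural network [5], in a theorem that does not bound the size of the network. Bompais, Guţă, and Garrahan [6] generate ensembles by a reversed diffusion with state-dependent feedback. Feedback also underlies the standard single-ancilla implementations of general measurements [7, 8]. Without feedback, a small reused register can generate approximate Haar designs [9], although long monitored circuits lose their dependence on the input [10]. For classical neural generators, Wasserstein approximation rates are given in [11, 12].

In this work, we replace the existence theorem of [4] by matching upper and lower bounds. For fixed $n$ and $\varepsilon\to0$, the results are as follows.

| Model | Resource | Optimal cost |
|---|---|---|
| MPE, pure states | gates | $\Theta(\varepsilon^{-m}/\log(1/\varepsilon))$ |
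| MPE, mixed states | gates | $\Theta(\varepsilon^{-(4^n-1)}/\log(1/\varepsilon))$ |
| Incremental MPE, any fixed positive number of ancillas | cycles | $\Theta(\varepsilon^{-m})$ |
| The same, with any fixed positive number of hidden qubits | cycles | $\Theta(\varepsilon^{-m}/\log(1/\varepsilon))$ |

Standard state preparation would already reduce the construction of [4] to $O(\varepsilon^{-m})$ gates. The first row shows that this is still not optimal: a circuit can use asymptotically fewer gates than the number of distinct states it must output. The lower bound in the third row cannot be obtained by counting circuits, and we derive it from a rigidity property of random point sets.

## II. Generating Quantum Data Distributions

A target $\mathcal Q_t$ is a Borel probability measure on the space $X$ of pure $n$-qubit states. A generative model is a family $\mathcal Q_{\boldsymbol\theta}$ of such measures. We study expressivity, so the parameters $\boldsymbol\theta$ may depend on the target in any way. Throughout, $0<\varepsilon\le1/2$ and

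$$
D=2^n,\qquad m=2D-2,\qquad \ell=\log_2(1/\varepsilon),\qquad \Lambda=\varepsilon^{-m}/\ell .
$$

The number $m$ is the real dimension of $X$.

## III. Preliminaries and Problem Formulation

### A. Geometry of states and distributions

We write $[u]$ for the state defined by a nonzero vector $u$, and identify states with unit vectors when the phase is irrelevant. Matrix norms are operator norms. The trace distance on $X$ is $d(x,y)=\sqrt{1-|\langle x|y\rangle|^2}$, and $W_1(\mu,\nu)$ is the minimum of $\mathbb E\,d(x,y)$ over couplings of $\mu$ and $\nu$. We denote closed balls by $B(x,r)$, and the closed $r$-neighborhood of a set $Y$ by $Y^r$.

The Haar probability measure $\lambda$ satisfies

$$
\lambda(B(x,r))=r^m\qquad(0\le r\le1). \tag{1}
$$

Since $\|u\|\,d([u],[v])$ is the distance from $u$ to the line $\mathbb Cv$, we have

$$
d([u],[v])\le \|u-v\|/\|u\|. \tag{2}
$$

Conversely, two states have unit representatives with $\|x-y\|\le2d(x,y)$. For $w,w'\in\mathbb C^{D-1}\cong\mathbb R^m$ of norm at most $s$, Lagrange's identity and (2) give

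$$
\frac{\|w-w'\|}{1+s^2}\le d([1,w],[1,w'])\le\|w-w'\|. \tag{3}
$$

We use three known results.

* **(F1)** For $0<R\le1$, the space $X$ is covered by at most $5D\ln D\cdot R^{-m}$ balls of radius $R$ ([13], reproved in the appendix of [4]).
* **(F2)** For an absolute constant $C_0\ge1$, a ball of radius $s$ in $\mathbb R^m$ is covered by at most $C_0m^3(s/r)^m$ balls of radius $r\le s$. This follows from Rogers [14] for $m\ge9$, and from the volume bound $(3s/r)^m$ otherwise.
* **(F3)** Fixed ancilla-free layouts of CNOTs and single-qubit rotations prepare any $k$-qubit state with $O(2^k)$ gates, and implement any $k$-qubit unitary up to phase with $O(4^k)$ gates. A rotation about a coordinate axis whose angle is an arbitrary function of $k$ control qubits costs $O(2^k)$ gates [15, 16].

### B. Projected ensembles and their incremental form

Suppose a circuit on $n_a$ ancillas and $n$ data qubits maps the all-zero state to $|\Phi\rangle=\sum_z|z\rangle\otimes v_z$. Measuring the ancillas produces the MPE

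$$
\mathcal E(\Phi)=\sum_z\|v_z\|^2\,\delta_{[v_z]} .
$$

For a matrix $G$ and a finite measure $\nu$ on $X$, define

$$
G\star\nu=\int\|Gx\|^2\,\delta_{[Gx]}\,d\nu(x).
$$

This operation satisfies $G\star(G'\star\nu)=(GG')\star\nu$.

The Incremental MPE [4] starts from an ensemble $\mu_0$ that does not depend on the target. Cycle $k$ attaches $n_f\ge1$ ancillas in the zero state, applies a unitary $V_k$, and measures the ancillas. The unitary does not depend on earlier outcomes. With $q=2^{n_f}$, the ensemble after cycle $k$ is

$$
\mu_k=\sum_{z=0}^{q-1}A^{(k)}_z\star\mu_{k-1},\qquad \sum_zA_z^{(k)\dagger}A^{(k)}_z=I. \tag{4}
$$

Every family of Kraus operators with this normalization arises from some $V_k$. We also consider adding $n_h$ *hidden qubits*, which start in zero, take part in every $V_k$, and are measured only at the end. The model of [4] has $n_h=0$.

### C. Problem formulation

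A model is *$\varepsilon$-universal* if every target admits parameters with $W_1(\mathcal Q_t,\mathcal Q_{\boldsymbol\theta})\le\varepsilon$. We seek the least numbers of gates, ancillas, and cycles for which this is possible.

## IV. Main Result: Optimal Universality Theorem

The argument has three steps.

1. **Discretizing with a dictionary.** We cut $X$ into blocks larger than the required resolution. Up to a unitary, the target on each block is close to one of a few fixed patterns.
2. **Applying the MPE.** Blocks with the same pattern share the gates that prepare it.
3. **Proving optimality.** We compare the number of distinguishable circuits with the number of distinguishable targets.

Sharing patterns is the idea of Lupanov's synthesis of Boolean circuits [17]. The last step follows Shannon's counting method [18], which Knill applied to quantum circuits [19].

**Theorem IV.1 (Optimal Universality of the MPE).** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge1$ and $0<\varepsilon\le1/2$.*

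*(a) There is an $\varepsilon$-universal MPE circuit with no hidden register, with*
$$
n_a\le m\ell+6n+C\ \text{ ancillas and at most }\ CD^8\Lambda\ \text{ gates}.
$$
*Its gates are CNOTs and single-qubit rotations, and only the rotation angles depend on the target.*

*(b) If the class of all MPE circuits with at most $g\ge1$ two-qubit gates and any number of ancillas is $\varepsilon$-universal, then $g\ge cD^{-3}\Lambda$. Moreover, every MPE within distance $\varepsilon$ of $\lambda$ has $n_a\ge m\ell-\log_2e$.*

*Proof.* Lemma IV.3 approximates the target by a mixture of rotated patterns, and Lemma IV.4 prepares this mixture exactly. This proves (a). The gate bound in (b) is Lemma IV.6. An MPE has at most $2^{n_a}$ atoms, so Lemma IV.2 gives $2^{n_a}\ge(\frac m{m+1})^m\varepsilon^{-m}\ge\varepsilon^{-m}/e$. ∎

If the target lies in a subspace of dimension $D'\ge2$, the proof of (a) applies with $D'$ in place of $D$ on $\lceil\log_2D'\rceil$ data qubits. One final $n$-qubit unitary then moves the output into that subspace.

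### A. Discretization with a dictionary of patterns

We begin with a standard estimate from quantization theory [20].

**Lemma IV.2 (Finite Ensembles).** *Every target is within $N^{-1/m}$ of an ensemble with at most $N$ atoms. Every such ensemble is at distance at least $\frac m{m+1}N^{-1/m}$ from $\lambda$.*

*Proof.* Draw $N$ independent Haar states and move each $x$ to the nearest one. By (1), the expected displacement is

$$
\int_0^1(1-r^m)^Ndr\le\Gamma(1+1/m)N^{-1/m}\le N^{-1/m}.
$$

Averaging over $x\sim\mathcal Q_t$ proves the first claim. For any $N$ fixed states, the mean distance from a Haar state to the nearest of them is at least $\int_0^{N^{-1/m}}(1-Nr^m)\,dr$. This proves the second. ∎

**Lemma IV.3 (Dictionary Approximation).** *Let $M=\lceil C_1D^6\Lambda\rceil$, where $C_1$ is a large absolute constant. There is a set $\mathcal D$ of at most $\varepsilon^{-1/2}$ ensembles, each with at most $\ell$ atoms, such that every target is within $\varepsilon$ of a mixture*

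$$
\sum_{b=1}^Mp_b\,U_b\star\nu_b, \tag{5}
$$

*where $(p_b)$ is a probability vector, the $U_b$ are unitary, and $\nu_b\in\mathcal D$.*

*Proof.* If $\ell<8C_0m^4$, take $\mathcal D=\{\delta_{|0\rangle}\}$ and apply Lemma IV.2 with $N=\lceil\varepsilon^{-m}\rceil\le16C_0m^4\Lambda$. Otherwise, define

$$
r=\frac{m}{m+1}\varepsilon,\qquad s=r\Big(\frac{\ell}{8C_0m^4}\Big)^{1/m}\ge r,\qquad R=\frac{s}{\sqrt{1+s^2}} .
$$

1. **Blocks.** We have $s^2\le\varepsilon^2\ell$ and $m\le\ell$, so $ms^2\le\ell^24^{-\ell}\le1$. Hence $R^{-m}\le8e^{3/2}C_0m^4\Lambda$. By (F1), $X$ can be partitioned into at most $M$ Borel blocks, each contained in a ball of radius $R$. Let $p_b$ be the target mass of block $b$, and let $U_b$ map $|0\rangle$ to the center of its ball. It remains to approximate, within $\varepsilon$, an arbitrary distribution on
$$
B(|0\rangle,R)=\{[1,w]:\|w\|\le s\}.
$$
By (3), it suffices to do so in the Euclidean metric on $w$.

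2. **Positions.** By (F2), the ball $\|w\|\le s$ is covered by $L\le\ell/(8m)$ closed balls of radius $r$, each of which meets it. Moving the mass to their centers costs at most $r$.

3. **Weights.** The intersection graph of these $L$ balls is connected, because the covered ball is connected. Fix a rooted spanning tree and process it from the leaves to the root. At each nonroot vertex, round the current mass down to a multiple of $1/(2mL)$ and send the remainder to the parent. Each edge has length at most $2r$ and carries less than $1/(2mL)$ of mass, so this step costs at most $r/m$. The final mass at the root is also a multiple of $1/(2mL)$.

The total cost is at most $r(1+1/m)=\varepsilon$. Let $\mathcal D$ consist of all distributions on the $L$ centers with such weights. Its size is

$$
\binom{2mL+L-1}{L-1}\le2^{4mL}\le\varepsilon^{-1/2}. \qquad ∎
$$

Step 3 uses connectedness to spend only $O(m)$ bits per center. The same device appears in the entropy estimates of Kolmogorov and Tikhomirov [21].

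### B. Preparing the mixture with an MPE

**Lemma IV.4 (Shared Preparation).** *One layout with the resources of Theorem IV.1(a) produces every mixture (5) exactly.*

*Proof.* Put $P=\lfloor\varepsilon^{-1/2}\rfloor$, so that $|\mathcal D|\le P\le M$. Split the blocks of each pattern into groups of size $\lceil M/P\rceil$, with at most one smaller group per pattern. There are at most $2P$ groups. Label a block by $b=(i,j)$, where $i$ is its group and $j$ is its position in the group. Its pattern then depends only on $i$. Write this pattern as $\sum_kw_{ik}\delta_{x_{ik}}$.

Store $i,j,k$ in three qubit registers of dimensions at most $4P$, $4M/P$, and $2\ell$. Their joint dimension is at most $32M\ell=O(D^6\varepsilon^{-m})$, which gives the ancilla bound. Now apply (F3) three times.

1. Prepare $\sum_{i,j}\sqrt{p_{ij}}\,|i,j\rangle$, with zero weight on unused labels. This costs $O(M)$ gates.
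2. On the first register, the third register, and the data, apply a unitary extending $|i\rangle|0\rangle|0\rangle\mapsto|i\rangle\sum_k\sqrt{w_{ik}}\,|k\rangle|x_{ik}\rangle$. This costs $O((P\ell D)^2)=O(D^2\ell^2/\varepsilon)$ gates, which is $O(D^2\Lambda)$ because $m\ge2$.
3. Apply $U_{ij}$ to the data, controlled on $(i,j)$. To do so, take a universal $n$-qubit layout and make each rotation angle a function of $(i,j)$. This costs $O(D^2M)$ gates.

Phases depending on $(i,j)$ do not affect the ensemble. Measuring the three registers therefore gives (5). ∎

### C. Lower bound on the number of gates

**Lemma IV.5 (Number of Targets).** *Let $N=\lfloor\varepsilon^{-m}/(30(m+1))\rfloor$. If every target is within $(1+1/m)\varepsilon$ of a member of a finite set $\mathcal C$ of distributions, then $\ln|\mathcal C|\ge N/(2m+2)$.*

*Proof.* Assume $N\ge1$, and let $\tau$ be the empirical distribution of independent Haar states $x_1,\dots,x_N$. Put $\gamma=1/(m+1)$ and $r=(1+1/m)^2\varepsilon$. Fix $\nu\in\mathcal C$ and let $Z_i=\min\{1,N\nu(B(x_i,r))\}$. These variables are independent and lie in $[0,1]$. By (1),

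$$
\mathbb EZ_i\le Nr^m\le Ne^2\varepsilon^m\le\gamma/4 .
$$

If $W_1(\nu,\tau)\le(1+1/m)\varepsilon$, Markov's inequality shows that an optimal coupling moves mass at least $\gamma$ by distance at most $r$. At most $Z_i/N$ of this mass arrives at $x_i$, so $\sum_iZ_i\ge\gamma N$. Since $e^t\le1+2t$ on $[0,1]$, this event has probability at most

$$
e^{-\gamma N}(1+\gamma/2)^N\le e^{-\gamma N/2}.
$$

Every realization of $\tau$ is close to some $\nu\in\mathcal C$, so a union bound completes the proof. ∎

**Lemma IV.6 (Number of Circuits).** *The gate bound of Theorem IV.1(b) holds. It remains true if the data register starts in any fixed ensemble $\mu_0$.*

*Proof.* Let $\Phi=\sum_z|z\rangle v_z$ and $\Phi'=\sum_z|z\rangle v'_z$ be unit vectors. Move the atoms first and then adjust their weights. Equation (2) and the Cauchy–Schwarz inequality give

$$
W_1(\mathcal E(\Phi),\mathcal E(\Phi'))\le\sum_z\|v_z\|\|v_z-v_z'\|+\frac12\sum_z\big|\|v_z\|^2-\|v'_z\|^2\big|\le2\|\Phi-\Phi'\|. \tag{6}
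$$

A circuit with $g$ gates touches at most $2g$ ancillas. After padding with identities and relabeling, it has one of at most $(n+2g)^{2g}$ layouts. A volume bound in $\mathbb R^{32}$ gives an $\varepsilon/(2mg)$-net of $U(4)$ with at most $(1+4mg/\varepsilon)^{32}$ elements. By (6), rounding every gate to this net changes the output ensemble by at most $\varepsilon/m$. This holds for each input state, and hence after averaging over $\mu_0$.

Lemma IV.5, applied to the outputs of the rounded circuits, yields

$$
\frac N{2m+2}\le g\big[2\ln(n+2g)+32\ln(1+4mg/\varepsilon)\big].
$$

If $N=0$ or $g>\varepsilon^{-m}$, the claim is immediate for small $c$. Otherwise the left side is $\Omega(\varepsilon^{-m}/m^2)$ and the bracket is $O(m\ell)$. Thus $g=\Omega(\Lambda/m^3)$. ∎

### D. Distributions of mixed states

Discarding some ancillas instead of measuring them gives a mixed projected ensemble [22]. Extending MPE universality to this setting was proposed in [4]. Here $W_1$ is defined using the trace distance on density matrices.

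**Corollary IV.7 (Mixed States).** *Fix $n$ and put $m'=D^2-1$. As $\varepsilon\to0$, the optimal gate count for approximating all distributions of $n$-qubit density matrices is $\Theta(\varepsilon^{-m'}/\ell)$.*

*Proof.* The vectorization of $\sqrt\rho$ purifies $\rho$ on $2n$ qubits. Since $\sqrt\rho$ is Hermitian, this vector has real coordinates in the orthonormal basis of vectorized, normalized Pauli matrices. The target therefore lifts to a real projective space of dimension $m'$.

The large-$\ell$ case of Lemma IV.3 applies to this space with $w\in\mathbb R^{m'}$ and real orthogonal $U_b$, with the volume bound $O(R^{-m'})$ replacing (F1). Lemma IV.4 prepares the resulting mixture, and the partial trace does not increase $W_1$.

For the converse, use normalized Lebesgue measure on density matrices in Lemma IV.5. Balls of radius $r$ have measure $O(r^{m'})$, so the proof works with $N=\Theta(\varepsilon^{-m'})$. In Lemma IV.6, the choice of discarded ancillas multiplies the count by at most $2^{2g}$. Equation (6) remains valid after the partial trace. ∎

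## V. Optimal Universality of the Incremental MPE

We now fix the sizes of the registers. Let $K^*(\varepsilon)$ be the least $K\ge1$ for which the Incremental MPE with $K$ cycles is $\varepsilon$-universal.

**Theorem V.1 (Optimal Number of Cycles).** *Let $n,n_f\ge1$ and $0<\varepsilon\le1/2$, and let $\mu_0$ be any initial ensemble.*

*(a) Without hidden qubits,*
$$
c(n,n_f)\,\varepsilon^{-m}\le K^*(\varepsilon)\le n+\Big\lceil\frac{\varepsilon^{-m}}{2^{n_f}-1}\Big\rceil .
$$

*(b) With $n_h\ge1$ hidden qubits,*
$$
c(n,n_f,n_h)\,\Lambda\le K^*(\varepsilon)\le CD^6\Lambda .
$$

*The constants $c(\cdot)$ are positive and independent of $\varepsilon$ and $\mu_0$, and $C$ is absolute.*

*Proof.* The upper bound in (a) follows from Lemmas IV.2 and V.2 with $N=\lceil\varepsilon^{-m}\rceil$. The lower bound in (a) is Lemma V.5 for small $\varepsilon$, and decreasing the constant covers the remaining range. The upper bound in (b) follows from Lemmas IV.3 and V.3.

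For the lower bound in (b), use fresh ancillas in each cycle and defer all measurements. By (F3), the resulting circuit has $O(4^{n+n_f+n_h}K)$ gates, and Lemma IV.6 applies. ∎

The theorem also holds for the hardware-efficient cycles of [4], provided the layers have independent angles and their number is a sufficiently large even constant depending on the register sizes. Each layer consists of $X$ and $Y$ rotations followed by $\Omega=\prod_jCZ_{j,j+1}$. Since $\Omega^2=I$, pairs of layers supply the identity and all single-qubit gates. The gate $\Omega e^{i\theta X_1}\Omega=e^{i\theta X_1Z_2}$ then supplies $CZ_{1,2}$. Removing this factor from $\Omega$ and repeating gives every $CZ_{j,j+1}$, and hence every unitary.

### A. Exact generation without feed-forward

**Lemma V.2 (Exact Generation).** *Every ensemble with $N$ atoms is produced exactly from a suitable pure state in $\lceil(N-1)/(q-1)\rceil$ cycles. From an arbitrary initial ensemble, $n$ further cycles suffice.*

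*Proof.* We construct the cycles in reverse order. Write the ensemble as $\mu=\mu'+\sum_{j=1}^kp_j\delta_{x_j}$, with $\mu'\ne0$ and $k\le q-1$. Put $p=\sum_jp_j$, and choose a unit vector $\chi$ with $a=\int|\langle\chi|x\rangle|^2d\mu'>0$. Define

$$
A_0=I-\Big(1-\sqrt{\tfrac a{a+p}}\Big)|\chi\rangle\langle\chi|,\qquad A_j=\sqrt{\tfrac{p_j}{a+p}}\;|x_j\rangle\langle\chi|\quad(1\le j\le k).
$$

Then $\sum_jA_j^\dagger A_j=I$, and $A_0$ is invertible. The measure $\nu=A_0^{-1}\star\mu'$ satisfies $A_0\star\nu=\mu'$ and $\int|\langle\chi|x\rangle|^2d\nu=a+p$. The second identity gives $A_j\star\nu=p_j\delta_{x_j}$.

One cycle therefore maps $\nu$ to $\mu$. Cycles preserve total mass, so $\nu$ is a probability measure, and it has $N-k$ atoms. Iteration proves the first claim.

To prepare the starting state from any input, swap one data qubit with an ancilla in each of $n$ cycles. Append the required data unitary to the last of these cycles. ∎

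### B. Saving a logarithm with one hidden qubit

**Lemma V.3 (One Hidden Qubit).** *With $n_f=n_h=1$, every mixture (5) is produced exactly in at most $n+M+|\mathcal D|(D+\ell)=O(D^6\Lambda)$ cycles.*

*Proof.* Call the subspaces with hidden bit $0$ and $1$ the *work sector* and the *storage sector*. After each cycle below, the state lies in one sector.

First reset the data in $n$ cycles. Omit blocks of zero weight, and let $w_1,w_2,\ldots>0$ be the total weights of the patterns in use. We treat one pattern per stage. After stage $t$, all mass will be in storage, distributed as the normalized part of (5) that uses the first $t$ patterns.

1. **Withdraw mass** (omitted when $t=1$). Put $p=w_t/(w_1+\dots+w_t)$. For each $j=0,\dots,D-1$, run the cycle
$$
A_0=I-(1-\sqrt{1-p})\,|1,j\rangle\langle1,j|,\qquad A_1=\sqrt p\,|0,0\rangle\langle1,j| .
$$
On storage, the product of the $D$ operators $A_0$ is $\sqrt{1-p}\,I$. Every other outcome sequence of positive probability ends in $|0,0\rangle$. The stored distribution is therefore multiplied by $1-p$ without distortion.

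2. **Prepare the pattern.** Apply Lemma V.2 in the work sector, with $A_0=I$ and $A_1=0$ on storage. Including the initial unitary, this takes at most $\ell$ cycles.

3. **Place the pattern.** For each block $b$ with this pattern, run the cycle
$$
A_0=\big(\sqrt{1-f_b}\,|0\rangle\langle0|+|1\rangle\langle1|\big)\otimes I,\qquad A_1=\sqrt{f_b}\,|1\rangle\langle0|\otimes U_b .
$$
Here $f_b$ is $p_b$ divided by the total weight of the untreated blocks of this pattern, including $b$. These cycles empty the work sector and add $(p\,p_b/w_t)\,U_b\star\nu_b$ to storage for each such $b$.

This proves the assertion about stage $t$. The last stage yields (5). ∎

### C. Lower bound without hidden qubits

We condition the output on the last few measurement outcomes, as in Furstenberg's martingale for random matrix products [23]. The resulting distributions are all linear images of one earlier ensemble. For a target with no approximate linear symmetries, this severely limits what each cycle can add.

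Given a set $S\subset X$ of $N$ points and numbers $h,\eta,\alpha,\beta>0$, call a distribution $\nu$

* *localized* if $\nu(S^\eta)\ge1-\beta$;
* *spread* if $|S\cap Y^h|\ge\alpha N$ for every Borel set $Y$ with $\nu(Y)\ge1/4$;
* *collapsed* if some ball of radius $h/4$ has $\nu$-measure at least $1/2$.

**Lemma V.4 (Rigidity).** *For each $\alpha\in(0,1)$, there are $\beta\in(0,1/16]$ and $a\in(0,1/4]$, depending only on $D$ and $\alpha$, with the following property. For all sufficiently small $h$, and with $\eta=ah$, there is a set $S$ of $N\ge(4h)^{-m}$ points at pairwise distances greater than $2h$ such that:*

*(i) No spread distribution is supported in a proper subspace.*

*(ii) Let $\nu$ be spread and localized, and let $G$ be a matrix. If a distribution $\nu'\propto G\star\nu$ is localized and not collapsed, then $\|\zeta G-I\|\le h/10$ for some $\zeta\in\mathbb C$.*

The proof is given in the Appendix.

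**Lemma V.5 (Cycle Lower Bound).** *Let $n_h=0$. For all sufficiently small $\varepsilon$, there are two targets such that, for every $\mu_0$, approximating at least one of them within $\varepsilon$ requires $c(n,n_f)\varepsilon^{-m}$ cycles.*

*Proof.* Apply Lemma V.4 with $\alpha=1/(96q)$ and $h=4\varepsilon/(a\beta)$, so that $\varepsilon=\beta\eta/4$. We may assume $h\le1/8$. Split $S$ into disjoint sets $S_1,S_2$ with at least $N/3$ points each, and let $\tau_1,\tau_2$ be their uniform distributions. We show that these cannot both be approximated with $1\le K\le\alpha N$ cycles. This suffices because $N\ge(a\beta/16)^m\varepsilon^{-m}$.

Suppose that $K\le\alpha N$ cycles approximate $\tau_j$ within $\varepsilon$.

**1. Conditioning on the last outcomes.** Let $\Psi$ be the output state. Extend the probability space of the process by a variable $\Xi\sim\tau_j$ with $\mathbb E\,d(\Psi,\Xi)\le\varepsilon$. Call the event $d(\Psi,\Xi)>\eta$ a *miss*. It has probability at most $\beta/4$. Each value of $\Xi$ has probability at most $3/N$.

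A *record* $y$ of length $s$ is a value, of positive probability, of the last $s$ outcomes $(z_{K-s+1},\dots,z_K)$. By (4), the conditional law of $\Psi$ given $y$ is

$$
\nu_y\propto T_y\star\mu_{K-s},\qquad T_y=A^{(K)}_{z_K}\cdots A^{(K-s+1)}_{z_{K-s+1}} . \tag{7}
$$

The *$z$-child* of $y$ specifies in addition that $z_{K-s}=z$. Its matrix is $T_yA_z^{(K-s)}$.

Call $y$ *bad* if $\Pr(\text{miss}\mid y)>\beta$. If $y$ is not bad, then $\nu_y(S_j^\eta)\ge1-\beta$. The empty record is *alive*. A child of an alive record is alive if it is not bad and its conditional law is not collapsed.

Call a family of records of equal length *aligned* if any two members satisfy $T_{y'}=\zeta GT_y$, with $\zeta\ne0$ and $\|G-I\|\le h/4$. By (2), such a $G$ moves every state by at most $h/4$. Hence, for every Borel set $Y$,

$$
\nu_{y'}(Y^{h/4})\ge\Big(\frac{1-h/4}{1+h/4}\Big)^2\nu_y(Y)\ge\frac12\nu_y(Y). \tag{8}
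$$

For fixed $z$, the $z$-children of an aligned family are aligned, since all their matrices are multiplied on the right by the same Kraus operator.

We prove by induction that the alive records of each length are aligned, and that for each positive length one of them has a spread conditional law. Length zero is trivial. Assume alignment for all lengths up to $s<K$.

**2. At least half of the probability stays alive.** The bad children of alive records, taken over all lengths, are disjoint events. Their total probability is at most $\Pr(\text{miss})/\beta\le1/4$.

Next, fix a length at most $s$ and an outcome $z$. Consider the $z$-children of alive records of that length that are collapsed but not bad. They are aligned. If there are any, one of them gives mass at least $1/2$ to some ball $B(u,h/4)$. By (8), all of them give mass at least $1/4$ to $B(u,h/2)$.

Conditional on any of these records, $\Xi\in B(u,3h/4)$ with probability at least $1/4-\beta\ge1/8$. This ball contains at most one point of $S$, so these records have total probability at most $24/N$.

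Summing over lengths and outcomes, the alive records of length $s+1$ have total probability at least $1-1/4-24qK/N\ge1/2$.

**3. One alive record is spread.** For some $z$, the alive $z$-children of length $s+1$ have total probability at least $1/(2q)$. They are aligned. Let $y_*$ be one of them, and suppose $\nu_{y_*}(Y)\ge1/4$. By (8), each of these records gives mass at least $1/8$ to $Y^{h/4}$. Therefore

$$
\Pr(\Xi\in Y^h)\ge\frac1{2q}\Big(\frac18-\beta\Big)\ge\frac1{32q}.
$$

It follows that $|S\cap Y^h|\ge N/(96q)=\alpha N$. Thus $\nu_{y_*}$ is spread.

**4. Alignment is restored.** By Lemma V.4(i) and (7), the matrix $T_{y_*}$ is invertible. For every alive $y$ of length $s+1$, we have $\nu_y\propto(T_yT_{y_*}^{-1})\star\nu_{y_*}$. Lemma V.4(ii) shows that $T_y$ is a nonzero multiple of $G_yT_{y_*}$, with $\|G_y-I\|\le h/10$. For two such records,

$$
\|G_{y'}G_y^{-1}-I\|\le\frac{h/5}{1-h/10}\le\frac h4 .
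$$

This completes the induction. In particular, the alignment error does not accumulate over the cycles.

**5. Comparing the two targets.** Suppose both targets can be approximated from $\mu_0$. For $j=1,2$, the records of full length give an invertible matrix $T_j$ and a distribution $\nu_j\propto T_j\star\mu_0$. This distribution is spread, is not collapsed, and satisfies $\nu_j(S_j^\eta)\ge1-\beta$.

Apply Lemma V.4(ii) to $G=T_2T_1^{-1}$. As in (8), we obtain $\nu_2(S_1^{\eta+h/4})\ge(1-\beta)/2>\beta$. This is impossible, because $S_1^{\eta+h/4}$ and $S_2^\eta$ are disjoint. ∎

## VI. Conclusion

Universal approximation by projected ensembles costs $\varepsilon^{-m}/\log(1/\varepsilon)$ gates, up to a polynomial in the Hilbert-space dimension. For fixed $n$, this order is already attained with one reused ancilla and one hidden qubit. Without the hidden qubit the Incremental MPE remains universal, and its cost rises by a factor of order $\log(1/\varepsilon)$.

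**Limitations and Future Work.** These are worst-case statements about expressivity with noiseless gates. They do not show that layer-wise training finds the required parameters, and structured targets can be much cheaper. The lower bounds do not apply to models in which a classical computer chooses new angles for each sample at no cost. The powers of $D$ are not optimized, and our constant $c(n,n_f)$ is not explicit. The sharp number of cycles when $n_f$ grows with $1/\varepsilon$ remains open.

## Appendix

### 1. Preimages of separated balls

Write $\sigma_2(G)$ for the second largest singular value of $G$.

**Lemma A.1 (Small Preimages).** *For each $\theta>0$, there is $b=b(D,\theta)\ge2$ with the following property. Let the points of $Y\subset X$ have pairwise distances at least $2h$, let $\|G\|=1$, and let $0<r\le\min\{h,\sigma_2(G)\}/b$. Then*

$$
\lambda\{x:Gx\ne0,\ [Gx]\in Y^r\}\le\theta .
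$$

*Proof.* By unitary invariance, we may take $G=\operatorname{diag}(1,\sigma_2,\dots,\sigma_D)$. Choose $s=s(D,\theta)$ so that $\{[1,w]:\|w\|\le s\}$ has Haar measure at least $1-\theta/2$. In this chart $G$ acts linearly and maps the ball $\|w\|\le s$ into itself.

Consider a segment of this ball parallel to the first real coordinate axis. Along it, $G$ multiplies Euclidean distances by $\sigma_2$. By (3), the preimage in the segment of one ball $B(y,r)$, with $y\in Y$, has diameter at most $2r(1+s^2)/\sigma_2$. Preimages of different balls are at least $(2h-2r)/\sigma_2\ge h/\sigma_2$ apart. Thus at most $1+2s\sigma_2/h$ preimages are nonempty, and their total length is at most

$$
2(1+s^2)\Big(\frac r{\sigma_2}+\frac{2sr}h\Big)\le\frac{2(1+s^2)(1+2s)}b .
$$

Haar measure has bounded density in the chart, proportional to $(1+\|w\|^2)^{-D}$. By Fubini's theorem, the part of the preimage inside the chart ball has measure at most $\theta/2$ when $b$ is large. ∎

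### 2. Proof of Lemma V.4

All constants below depend only on $D$ and $\alpha$. They are fixed before $h$ is taken small.

#### Step 1: A separated random set

Take a maximal set $c_1,\dots,c_N$ with pairwise distances greater than $4h$. By (1), $N\ge(4h)^{-m}$. Draw $x_i$ independently from normalized Haar measure on the disjoint balls $B(c_i,h)$, and put $S=\{x_1,\dots,x_N\}$. Every realization has pairwise distances greater than $2h$.

If $x_i\in Y^h$, then $B(c_i,h)\subset Y^{3h}$. Comparing volumes gives, for every set $Y$,

$$
|S\cap Y^h|\le4^mN\,\lambda(Y^{3h}). \tag{A1}
$$

We draw two consequences, valid for every realization.

First, choose $\kappa\in(0,1)$ with $4^{m+1}D\kappa^2<\alpha$. For a unit vector $v$, let $Y_v=\{x:|\langle v|x\rangle|\le\kappa\}$. If $6h\le\kappa$, then $|\langle v|x\rangle|\le2\kappa$ on $Y_v^{3h}$. Equation (1) then gives $\lambda(Y_v^{3h})\le4D\kappa^2$. By (A1),

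$$
\nu(Y_v)<1/4\quad\text{for every spread }\nu\text{ and every unit }v. \tag{A2}
$$

This proves part (i).

Second, put $f_H(x)=\|(I-|x\rangle\langle x|)Hx\|$. There is $t>0$ such that $\lambda\{f_H\le2t\}<4^{-m}\alpha/2$ for all traceless $H$ with $\|H\|=1$. Otherwise, compactness and the bound $|f_H-f_{H'}|\le\|H-H'\|$ would give such an $H$ with $\lambda\{f_H=0\}>0$. This is impossible, because the eigenvectors of a nonscalar matrix lie in finitely many proper subspaces.

For $\|H\|=1$, the function $f_H$ is $3$-Lipschitz. If $9h\le t$, equation (A1) therefore gives

$$
|\{i:f_H(x_i)\le t\|H\|\}|<\alpha N/2\quad\text{for every traceless }H\ne0. \tag{A3}
$$

#### Step 2: Excluding approximate symmetries

Choose $\theta>0$ with $(8\cdot4^m\theta/\alpha)^{\alpha/8}\le1/(2e)$, and take $b$ from Lemma A.1. Set

$$
r=\frac{\kappa h}{8b},\qquad\mathcal G=\{G:\|G\|=1,\ \sigma_2(G)\ge\kappa h/8\}.
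$$

We claim that, with probability tending to one as $h\to0$, there is no $G\in\mathcal G$ and index set $J$ with $|J|\ge\alpha N/8$ such that

$$
\|Gx_i\|\ge\kappa/2\quad\text{and}\quad\min_{j\notin J}d([Gx_i],x_j)\le r/2\qquad\text{for all }i\in J. \tag{A4}
$$

Take a $\kappa r/4$-net of $\mathcal G$, contained in $\mathcal G$, with at most $(1+8/(\kappa r))^{2D^2}$ elements. If (A4) holds, then by (2) some net element $G'$ maps every $x_i$ with $i\in J$ to within $r$ of $\{x_j:j\notin J\}$.

Fix $G'$ and $J$, and condition on the points with indices outside $J$. The events for $i\in J$ are then independent. Call their probabilities $\pi_i$. Since the sampling balls are disjoint, Lemma A.1 gives $\sum_{i\in J}\pi_i\le\theta h^{-m}\le4^m\theta N$. The arithmetic–geometric mean inequality yields

$$
\prod_{i\in J}\pi_i\le(8\cdot4^m\theta/\alpha)^{|J|}\le(2e)^{-N}.
$$

There are at most $2^N$ sets $J$, the net has size polynomial in $1/h$, and $N\ge(4h)^{-m}$. A union bound proves the claim. Fix a realization of $S$ for which (A4) never occurs.

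#### Step 3: Deducing rigidity

Set

$$
\beta=\frac{\kappa^2}{16},\qquad a=\min\Big\{\frac{\kappa^2}{48b},\frac{\kappa t}{60}\Big\},\qquad\eta=ah .
$$

Let $\nu,\nu',G$ be as in part (ii), and scale $G$ so that $\|G\|=1$. Let $v$ and $u$ be leading right and left singular vectors of $G$. Since $\|Gx\|\ge|\langle v|x\rangle|$, equation (A2) gives

$$
\nu\{\|Gx\|>\kappa\}>\frac34,\qquad \frac{3\kappa^2}4\le Z:=\int\|Gx\|^2d\nu\le1 .
$$

If $\sigma_2(G)<\kappa h/8$, then

$$
\int d(y,u)^2\,d\nu'(y)=\frac1Z\int\|(I-|u\rangle\langle u|)Gx\|^2d\nu(x)\le\frac{h^2}{48}.
$$

Markov's inequality would give $\nu'(B(u,h/4))\ge2/3$, so $\nu'$ would be collapsed. Hence $G\in\mathcal G$.

Now let $Y=\{x\in S^\eta:\|Gx\|>\kappa,\ [Gx]\in S^\eta\}$. The states with $\|Gx\|>\kappa$ and $[Gx]\notin S^\eta$ have $\nu$-measure at most $\kappa^{-2}Z\,\nu'(X\setminus S^\eta)\le\beta/\kappa^2$. Consequently,

$$
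\nu(Y)\ge\frac34-\beta-\frac{\beta}{\kappa^2}\ge\frac14 .
$$

Since $\nu$ is spread, at least $\alpha N$ indices $i$ satisfy $x_i\in Y^h$. For each such $i$, the separation of $S$ forces $Y$ to meet $B(x_i,\eta)$. Choose a point $x$ in this intersection, with phase such that $\|x-x_i\|\le2\eta$. By (2) and the definition of $Y$, there is an index $j(i)$ with

$$
\|Gx_i\|\ge\kappa/2,\qquad d([Gx_i],x_{j(i)})\le3\eta/\kappa\le r/2. \tag{A5}
$$

Suppose that $j(i)\ne i$ for at least $\alpha N/2$ of these indices. Color all indices red or blue, independently and uniformly. Retain such an $i$ when $i$ is red and $j(i)$ is blue, which happens with probability $1/4$. Some coloring therefore retains a set $J$ with $|J|\ge\alpha N/8$ and $j(J)\cap J=\varnothing$. By (A5), this set satisfies (A4), a contradiction.

Thus $j(i)=i$ for more than $\alpha N/2$ indices. Write $G=\xi I+H$ with $H$ traceless. At these indices,

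$$
f_H(x_i)=\|Gx_i\|\,d([Gx_i],x_i)\le3\eta/\kappa .
$$

Equation (A3) implies $\|H\|\le3\eta/(\kappa t)\le h/20$. Since $\|G\|=1$, we have $|\xi|\ge1/2$, and therefore $\|\xi^{-1}G-I\|\le h/10$. This proves part (ii). ∎
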